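# How Many Pseudo-Observations Does a Gibbs Measure Need? An Exact Curvature Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

If the loss behind a Gibbs measure is estimated from $m$ pseudo-observations, pseudo-marginal samplers target a distorted measure. Existing theory gives sufficient values of $m$ for particular estimators. We determine how far $m$ can be reduced by any estimator that turns at most $m$ independent draws from a black-box model into a nonnegative weight. Our losses equal $n$ times a smooth function of a bounded mean embedding, and this function must stabilise at rate $n^{-1/2}$. The squared maximum mean discrepancy with a bounded kernel is an example. Let $\omega$ be the learning rate, and let $\kappa_0>0$ be the largest second derivative of the limiting loss along exponential tilts of unit variance. The best attainable total variation error, in the worst case over models and priors, tends to one if $\limsup m/n<\omega\kappa_0$, and to zero if $\liminf m/n>\omega\kappa_0$. An explicit reweighting of the pseudo-observations attains this threshold. On sample spaces with at least three points, every estimator below the threshold also fails on one of four fixed regular models with a uniform prior. These results concern the accuracy of the target, not the mixing of a sampler.

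## 1 Introduction

Gibbs measures replace the negative log likelihood in Bayes' rule by a loss (Bissiri et al., 2016). Several robust losses contain intractable integrals against the model, including the maximum mean discrepancy (MMD; Chérief-Abdellatif and Alquier, 2020) and the $\beta$-divergence (Ghosh and Basu, 2016). In practice, these integrals are estimated from $m$ pseudo-observations at each step of a Markov chain, which changes the chain's stationary distribution.

Frazier et al. (2024) asked how $m$ must grow with the sample size $n$ for this change to be harmless. From the bias and variance of plug-in estimators, they derived $m\asymp n^{2.5}$ for the $\beta$-divergence and $m\asymp\sqrt n$ for the MMD. The second figure uses moment bounds for a loss that has not been multiplied by $n$. A revision of their paper arrives at order $n$ for posterior concentration (Frazier et al., 2025). For the stronger goal of convergence in total variation, Lu et al. (2026) show that $m/n^{3/2}\to\infty$ independent draws suffice after a signed bias correction.

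These analyses start from a given estimator. We ask what the best estimator can do, and obtain an answer that is exact to first order. For smooth functions of bounded mean embeddings, and in the worst case over black-box models, the critical number of independent pseudo-observations for nonnegative weights is
$$m=\omega\kappa_0\,n .$$
Here $\kappa_0$ is a curvature of the loss. Below this threshold, every estimator is defeated by a convexity constraint that follows from nonnegativity. Most of our work goes into showing that there is no other obstruction.

## 2 Motivation and Setup

Let $\mathcal Y$ be a measurable space with measurable singletons. We observe $y_{1:n}\in\mathcal Y^n$. A model is a measurable family $\{P_\theta:\theta\in\Theta\}$ of distributions on $\mathcal Y$, where $\Theta\subseteq\mathbb R^d$ has at least two points. We write $Pf=\int f\,dP$, and $\mathbb E_P$ for expectation over $U_{1:m}\overset{\rm iid}{\sim}P$.

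### 2.1 Gibbs Measures and Implicit Targets

Fix a measurable map $\psi$ from $\mathcal Y$ into a separable Hilbert space, and put $\mu(P)=P\psi$. We study losses
$$\mathsf L_n(\theta)=n\,\Phi_n\{\mu(P_\theta)\},$$
where $\Phi_n$ is a known function depending on $y_{1:n}$. For a prior $\Pi$ and a fixed $\omega>0$, the Gibbs measure is $\pi(d\theta\mid\mathsf L_n)\propto e^{-\omega\mathsf L_n(\theta)}\Pi(d\theta)$.

An *estimator* is any measurable extended real function $\mathsf L_{m,n}(\theta,y_{1:n},u_{1:m})$. It may use $\psi$ and $\Phi_n$, but it sees the model only through $u_{1:m}$. Its weight is $W_\theta=e^{-\omega\mathsf L_{m,n}}\ge0$. A pseudo-marginal sampler (Andrieu and Roberts, 2009) then has the implicit target
$$\overline\pi(d\theta\mid\mathsf L_{m,n})\propto\mathbb E_{P_\theta}[W_\theta]\,\Pi(d\theta).$$
Only the expected weight matters, so this also covers randomised and sequential estimators that never use more than $m$ draws.

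The *error* of an estimator is the total variation distance between $\overline\pi(\cdot\mid\mathsf L_{m,n})$ and $\pi(\cdot\mid\mathsf L_n)$. We set it to one if the former cannot be normalised. For given data, define
$$\mathcal E_{m,n}=\inf_{\text{estimators}}\ \sup_{\text{models, priors}}\ \text{error}.$$

### 2.2 Related Work

Jacob and Thiery (2015) study when nonnegative unbiased estimators exist, and review the Poisson estimator of an exponentiated mean. For bounded losses that are linear or quadratic in $P_\theta$, truncating that estimator already gives an accurate weight from $O(n)$ draws. Our contribution is therefore not the order $n$ for such losses. It is the exact constant, its attainment for general smooth losses, and the converse for all estimators.

For two-point sample spaces, expected weights correspond to polynomials with nonnegative coefficients. Bergweiler and Eremenko (2015) characterise the limiting zero distributions of such polynomials by a saddle point method.

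Large deviations of simulated empirical measures underlie coarsened posteriors (Miller and Dunson, 2019) and optimistic reweighting (Dewaskar et al., 2023). Our estimator inverts that calculation. It uses empirical likelihood weights (Owen, 2001) pessimistically, as in distributionally robust optimisation (Van Parys et al., 2021).

Our analysis is a Laplace approximation of the kind that Bolthausen (1986) proved for a fixed distribution. We need it uniformly over all distributions, for which we borrow the relative entropy method of Dupuis and Ellis (1997).

### 2.3 Motivating Calculation

For a bounded measurable function $h$, define the tilt $P^h$ by $dP^h=e^h\,dP/Pe^h$. For any weight $W\ge0$, the function
$$\Psi(h):=\log\mathbb E_P\big[We^{\sum_jh(U_j)}\big]=\log\mathbb E_{P^h}[W]+m\log Pe^h \tag{1}$$
is convex, by Hölder's inequality. Suppose that $\mathbb E_{P'}[W]=e^{-\omega n\Phi_n\{\mu(P')\}}$ for every $P'$. Differentiating (1) twice along $h=tf$ would give
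$$m\operatorname{Var}_Pf\ \ge\ \omega n\,\frac{d^2}{dt^2}\Phi_n\{\mu(P^{tf})\}\Big|_{t=0}.$$
Thus $m$ pseudo-observations can support only a limited amount of curvature.

## 3 A Sharp Threshold

### 3.1 Preliminaries

Let $\mathcal M$ be the closed convex hull of $\psi(\mathcal Y)$. Call $(\psi,\Phi)$ *$B$-regular* if $\|\psi\|\le B$, the function $\Phi$ is three times continuously Fréchet differentiable near $\mathcal M$, and its first three derivatives have norm at most $B$ on $\mathcal M$. Define its *curvature* by
$$\kappa(\Phi)=\sup\Big\{\frac{d^2}{dt^2}\Phi\{\mu(P^{tf})\}\Big|_{t=0}:\ P\text{ a distribution},\ f\text{ bounded},\ \operatorname{Var}_Pf\le1\Big\}.$$
If $Pf=0$, $x=\mu(P)$ and $w=P[f\psi]$, the second derivative equals
$$\langle w,\nabla^2\Phi(x)w\rangle+P\big[f^2\langle\nabla\Phi(x),\psi-x\rangle\big]. \tag{2}$$
In particular, the curvature is finite.

**Assumption 1.** For some $B$, the pair $(\psi,\Phi_n)$ is $B$-regular for all $n$ and $y_{1:n}$.

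**Assumption 2.** There is a nonrandom $\Phi_0$ such that $(\psi,\Phi_0)$ is $B$-regular, $\kappa_0:=\kappa(\Phi_0)>0$, and
$$\sup_{\mathcal M}\big\{\|\nabla\Phi_n-\nabla\Phi_0\|+\|\nabla^2\Phi_n-\nabla^2\Phi_0\|\big\}=O_p(n^{-1/2}).$$

Neither assumption involves the model or the prior.

### 3.2 A Zero–One Law

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and let $m=m(n)$.*

*(i) If $\liminf m/n>\omega\kappa_0$, then $\mathcal E_{m,n}\to0$ in probability.*

*(ii) If $\limsup m/n<\omega\kappa_0$, there is $a>0$ such that $\mathcal E_{m,n}\ge1-2e^{-an}$ with probability tending to one.*

Read the other way, $m$ pseudo-observations support an inverse temperature $\omega n$ of at most $m/\kappa_0$, to first order. The next two subsections strengthen the two halves of this result.

### 3.3 An Estimator That Attains the Threshold

Given $\Phi$ and $u_{1:m}$, let $\hat w$ attain
$$\hat\Lambda=\max_{w_j>0,\ \sum_jw_j=1}\Big[\Phi\Big\{\sum_{j=1}^mw_j\psi(u_j)\Big\}+\frac1m\sum_{j=1}^m\log(mw_j)\Big]. \tag{3}$$
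Put $\hat x=\sum_j\hat w_j\psi(u_j)$ and $M_x=\nabla^2\Phi(x)-\nabla\Phi(x)\otimes\nabla\Phi(x)$. Define an $m\times m$ matrix $G$ and a weight $W^\star$ by
$$G_{ij}=m\hat w_i\hat w_j\big\langle\psi(u_i)-\hat x,\,M_{\hat x}\{\psi(u_j)-\hat x\}\big\rangle,\qquad W^\star=\frac{e^{-m\hat\Lambda}}{\sqrt{\det(I-G)}}. \tag{4}$$

**Theorem 2.** *Fix $B<\infty$ and $\rho\in(0,1)$. There is a sequence $\varepsilon_m\to0$, depending only on $B$ and $\rho$, with the following property. If $(\psi,\Phi)$ is $B$-regular and $\kappa(\Phi)\le\rho$, then $\hat w$ exists and is unique, $\det(I-G)>0$, and*
$$\sup_P\Big|\,e^{m\Phi\{\mu(P)\}}\,\mathbb E_P[W^\star]-1\Big|\le\varepsilon_m .$$

We apply this with $\Phi=(\omega n/m)\Phi_n$, which gives the loss estimator
$$\mathsf L^\star_{m,n}=\max_w\Big[n\Phi_n\Big\{\sum_jw_j\psi(u_j)\Big\}+\frac1\omega\sum_j\log(mw_j)\Big]+\frac1{2\omega}\log\det(I-G).$$
An exponentiated plug-in loss rewards samples that happen to fit the data well. The maximisation cancels this advantage at exponential order, and the determinant removes the remaining constant factor. For the MMD, both steps need only kernel evaluations.

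### 3.4 Failure in Regular Models

The proof of Theorem 1(ii) uses priors that depend on $n$. The location of the threshold does not rely on such priors.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and that $\mathcal Y$ has at least three points. Let $\Pi$ be uniform on $\Theta=[-1,1]$, and let $0<\alpha<\omega\kappa_0$. There are four models, not depending on $n$, and a constant $\delta>0$ such that:*

*(i) each model is a curved exponential family with bounded statistics and positive Fisher information, and its Gibbs measure is asymptotically normal in total variation, with variance of order $1/n$;*

*(ii) for all large $n$ and all $m\le\alpha n$, every estimator has error at least $\delta$, in expectation over the data, on one of the four models.*

Part (ii) holds even for estimators designed with these four models in mind. The models are in general misspecified.

### 3.5 Variability of Accurate Weights

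An accurate target does not imply a stable weight. The argument of Chapman and Robbins (1951) shows that no uniformly accurate weight escapes this difficulty.

**Proposition 1.** *Let $(\psi,\Phi)$ be $B$-regular and $m\ge\alpha n$, where $\alpha>0$. Suppose that $\frac12\le e^{\omega n\Phi\{\mu(P)\}}\mathbb E_P[W]\le2$ for every $P$. There is $c>0$, depending only on $(\alpha,B,\omega)$, such that for every $P$,*
$$\frac{\mathbb E_P[W^2]}{(\mathbb E_P[W])^2}\ge\frac1{16}\exp\Big(\frac{c\,\sigma_P^2\,n^2}{m}\Big),\qquad\sigma_P^2=\operatorname{Var}_P\langle\nabla\Phi\{\mu(P)\},\psi\rangle .$$

## 4 Applications

### 4.1 Maximum Mean Discrepancy

Let $k(u,u')=\langle\psi(u),\psi(u')\rangle$ be bounded, and let $y_{1:n}\overset{\rm iid}{\sim}P_0$ have empirical measure $P_n$. The loss $n\,\mathrm{MMD}^2_k(P_n,P_\theta)$ corresponds to $\Phi_n(x)=\|x-\mu(P_n)\|^2$. Let $D=\sup_{u,u'}\|\psi(u)-\psi(u')\|$, and suppose that $D>0$.

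**Lemma 1.** *Assumptions 1 and 2 hold, and $D^2/2\le\kappa_0\le D^2$. If $\psi$ maps into $[0,1]$ and attains both endpoints, then*
$$\kappa_0=\tfrac23(1-s+s^2),\qquad s=P_0\psi .$$

For the Gaussian kernel on a Euclidean space, normalised so that $k(u,u)=1$, we have $D^2=2$. The threshold therefore lies between $\omega n$ and $2\omega n$, whatever the dimension, bandwidth and data distribution. In particular, once the loss carries the factor $n$, no estimator with $m\asymp\sqrt n$ reproduces the Gibbs measure in all regular models.

### 4.2 $\beta$-divergence

The only intractable term in this loss is $nP_\theta[p_\theta^\beta]$. Suppose that $p_\theta(u)^\beta\le b$ for all $\theta$ and $u$. For each $\theta$, take $\psi=p_\theta^\beta$ and $\Phi(x)=(\omega n/m)x$. Then (2) gives $\kappa(\Phi)\le\omega nb/m$.

The bound in Theorem 2 is uniform in $\psi$. Hence $\liminf m/n>\omega b$ makes the error vanish for every prior and data sequence, in place of the order $n^{2.5}$ in Frazier et al. (2024). A truncated Poisson estimator achieves the same in this linear case. Our lower bounds do not apply here, because the estimator can evaluate the model density.

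## 5 Discussion

For smooth losses of bounded embeddings, the worst-case simulation requirement of an accurate pseudo-marginal target is set by one curvature constant. Bias correction can reduce the requirement to $\omega\kappa_0n$, and no further.

Smaller budgets may suffice for a particular model. Our lower bounds also leave room for signed weights, dependent draws such as those of Lu et al. (2026), and gradient-based samplers such as that of Frazier et al. (2025). We have not treated the critical case $m/n\to\omega\kappa_0$, or given a rate for $\varepsilon_m$. Finally, Proposition 1 shows that uniformly accurate weights with $m\asymp n$ have exponentially large relative variance wherever $\sigma_P>0$. Whether samplers that refresh a few pseudo-observations at a time mix rapidly with $W^\star$ remains open.

# Appendix

## A Technical Lemmas

Throughout this section, $(\psi,\Phi)$ is $B$-regular and $\kappa(\Phi)\le\rho<1$. The positive constants $c,C$, and those in $O(\cdot)$, depend only on $(B,\rho)$. Write $F(P)=\Phi\{\mu(P)\}$. For $x\in\mathcal M$, put
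$$g_x=\nabla\Phi(x),\qquad H_x=\nabla^2\Phi(x),\qquad r_x(u)=1-\langle g_x,\psi(u)-x\rangle .$$
Define $TP=r_{\mu(P)}P$. This measure has total mass one.

### A.1 Consequences of the Curvature Bound

**Lemma 2.** *(i) For all $x\in\mathcal M$ and $u\in\mathcal Y$, we have $1-\rho\le r_x(u)\le C$.*

*(ii) If $f=\log(dP'/dP)$ is bounded, then*
$$F(P')-F(P)+(TP)f\le-(1-\rho)\,\mathrm{KL}(P\|P').$$

*Proof.* Write $r=r_{\mu(P)}$. For bounded $f$, the function $h(t)=\rho\log Pe^{tf}-F(P^{tf})$ is convex by the definition of $\kappa$, and
$$h'(0)=P[f(r-1+\rho)].$$
Part (ii) is the inequality $h(1)-h(0)\ge h'(0)$.

For (i), the upper bound is immediate. Take $f=-1_{\{r<1-\rho\}}$. Then $h$ is bounded above on $[0,\infty)$, so $h'(0)\le0$. This forces $P(r<1-\rho)=0$. Apply this conclusion to $(1-\epsilon)P+\epsilon\delta_u$ and let $\epsilon\to0$ to obtain $r_{\mu(P)}(u)\ge1-\rho$. The means $\mu(P)$ are dense in $\mathcal M$, which completes the proof. ∎

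We may now define $\xi_x=(\psi-x)/r_x$. Direct calculation, with $D$ denoting differentiation in $x$, gives
$$\frac1{r_x}=1+\langle g_x,\xi_x\rangle,\qquad D\xi_x\,v=-\frac v{r_x}+\xi_x\langle H_xv,\xi_x\rangle-\frac{\xi_x}{r_x}\langle g_x,v\rangle . \tag{5}$$
The quantities $\log r_x$, $\xi_x$, $D\xi_x$ and $M_x$ are bounded and Lipschitz in $x\in\mathcal M$, uniformly in $u$.

### A.2 A Weak Seminorm

For a finite signed measure $\nu$, let
$$\|\nu\|_*=\sup\big|\nu\big[\chi(\langle a_1,\psi\rangle,\langle a_2,\psi\rangle,\langle a_3,\psi\rangle)\big]\big|,$$
where the supremum is over $\|a_i\|\le1$ and $1$-Lipschitz $\chi:\mathbb R^3\to[-1,1]$.

For unit vectors $a,v$, the functions $\log r_x$, $\langle a,\xi_x\rangle$ and $\langle a,D\xi_xv\rangle$ are bounded Lipschitz functions of $\langle g_x,\psi\rangle$, $\langle a,\psi\rangle$ and $\langle H_xv,\psi\rangle$. Together with Pinsker's inequality, this gives
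$$|\nu\log r_x|+\|\nu\xi_x\|+\|\nu D\xi_x\|\le C\|\nu\|_*,\qquad\|Q'-Q\|_*^2\le2\,\mathrm{KL}(Q'\|Q). \tag{6}$$

**Lemma 3.** *Let $U_{1:m}$ be possibly dependent, with empirical measure $\hat Q$. Let $Q_j$ be a conditional law of $U_j$ given $U_{1:j-1}$, and put $\bar Q=m^{-1}\sum_jQ_j$. Then $\Pr(\|\hat Q-\bar Q\|_*>\epsilon)\le C_\epsilon/m$, where $C_\epsilon$ depends only on $\epsilon$ and $B$.*

*Proof.* By Bernstein approximation, every admissible $\chi$ is within $\epsilon/4$ of a polynomial on $[-B,B]^3$ whose degree and coefficients are bounded in terms of $(\epsilon,B)$. A monomial of degree $l$ in the variables $\langle a_i,\psi\rangle$ is the inner product of $\psi^{\otimes l}$ with a vector of norm at most one. Hence
$$\|\hat Q-\bar Q\|_*\le\frac\epsilon2+C_\epsilon\sum_{l=1}^{l_\epsilon}\|(\hat Q-\bar Q)\psi^{\otimes l}\|.$$
Each vector in the sum is an average of Hilbert space martingale differences, so its second moment is at most $B^{2l}/m$. Chebyshev's inequality gives the claim. ∎

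### A.3 Inverting $T$

**Lemma 4.** *For every distribution $Q$, there is a unique $x(Q)\in\mathcal M$ with $Q\xi_{x(Q)}=0$. The measure $P=Q/r_{x(Q)}$ is a distribution satisfying $\mu(P)=x(Q)$ and $TP=Q$. Moreover,*
$$\|x(Q)-x\|\le C\|Q\xi_x\|\qquad\text{for all }x\in\mathcal M. \tag{7}$$
*For an empirical measure $\hat Q$, the unique maximiser in (3) is $\hat w_j=1/\{m\,r_{x(\hat Q)}(u_j)\}$.*

*Proof.* First let $x^*\in\mathcal M$ be any root. By (5), $P=Q/r_{x^*}$ has mass one. Its mean is $x^*$, and so $TP=Q$.

Fix $x\in\mathcal M$. Put $s=Q\xi_x$, $z=Q[1/r_x]=1+\langle g_x,s\rangle$ and $P'=Q/(zr_x)$. Then $c\le z\le C$ and $\mu(P')=x+s/z$. Therefore
$$\frac{d(TP')}{dQ}=\frac{r_{\mu(P')}}{zr_x}=1+O(\|s\|).$$
The function $f=\log(dP'/dP)$ is bounded by $C$. Apply Lemma 2(ii) in both directions and add the results:
$$c\,Pf^2\le(1-\rho)(P'-P)f\le(TP'-TP)f\le C\|s\|(Pf^2)^{1/2}.$$
Thus $\|\mu(P')-x^*\|\le C(Pf^2)^{1/2}\le C\|s\|$. This proves (7) for any root, and hence uniqueness.

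Next, the objective in (3) tends to $-\infty$ at the boundary of the simplex, so it has an interior maximiser $w$. Let $x=\sum_jw_j\psi(u_j)$. The Lagrange conditions say that $\langle g_x,\psi(u_j)\rangle+1/(mw_j)$ does not depend on $j$. Averaging with weights $w_j$ shows that its value is $\langle g_x,x\rangle+1$. Thus $mw_j=1/r_x(u_j)$ and $\hat Q\xi_x=0$.

For general $Q$, Lemma 3 supplies empirical measures $\hat Q_k$ with $\|\hat Q_k-Q\|_*\to0$. By (6) and (7), $\|x(\hat Q_k)-x(\hat Q_l)\|\le C\|\hat Q_k-\hat Q_l\|_*$. These points therefore converge in $\mathcal M$, and their limit is a root for $Q$ by (6). ∎

For a distribution $Q$ with $x=x(Q)$, define
$$\Lambda(Q)=\Phi(x)-Q\log r_x,\qquad\Sigma(Q)=Q[\xi_x\otimes\xi_x],\qquad J(Q)=I-\Sigma(Q)M_x .$$
The operator $\Sigma(Q)$ has trace at most $C$, so $J(Q)$ has a Fredholm determinant. Lemma 4 and the identity $\det(I-XY)=\det(I-YX)$ give
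$$\hat\Lambda=\Lambda(\hat Q),\qquad\det(I-G)=\det J(\hat Q). \tag{8}$$

**Lemma 5.** *Fix $Q$ and omit it and $x(Q)$ from the notation. The operator $K=I-\Sigma^{1/2}M\Sigma^{1/2}$ satisfies $cI\preceq K\preceq CI$, and $c\le\det J=\det K\le C$. Also $\|J^{-1}\|\le C$, the operator $A=MJ^{-1}$ is self-adjoint, and*
$$I+\Sigma^{1/2}A\Sigma^{1/2}=K^{-1}. \tag{9}$$

*Proof.* Let $P=Q/r$. For a vector $a$, put $w=\Sigma a$ and $f=\langle a,\xi\rangle-P\langle a,\xi\rangle$. By (5) and $Q\xi=0$,
$$P\langle a,\xi\rangle=\langle g,w\rangle,\qquad P[f\psi]=w,\qquad Qf^2=\langle a,\Sigma a\rangle+\langle g,w\rangle^2 .$$
The curvature bound and (2) give
$$\langle w,Hw\rangle\le Qf^2-(1-\rho)Pf^2\le(1-c)\,Qf^2,$$
where we take $c<1$. Hence $\Sigma M\Sigma\preceq(1-c)\Sigma$. It follows that $K\succeq cI$ on the closure of the range of $\Sigma^{1/2}$. On the orthogonal complement, $K=I$.

The trace norm of $I-K$ is at most $C$, which gives the remaining bounds on $K$ and $\det K$. Multiplication verifies that $J^{-1}=I+\Sigma^{1/2}K^{-1}\Sigma^{1/2}M$. The other claims follow from this formula. ∎

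### A.4 The Laplace Remainder

Fix $P$, and put $x=\mu(P)$ and $Q=TP$. Then $Q\xi_x=P(\psi-x)=0$, so $x(Q)=x$. Symbols without subscripts or arguments now refer to this $x$ and $Q$. Define
$$R(Q')=\Lambda(Q')-\Phi(x)+Q'\log r .$$

**Lemma 6.** *(i) $R(Q)=0$ and $|R(Q')-R(Q'')|\le C\|Q'-Q''\|_*$.*

*(ii) With $s=Q'\xi$, we have $|R(Q')-\frac12\langle s,As\rangle|\le C\|s\|^2\|Q'-Q\|_*$.*

*(iii) There is $\delta\in(0,1)$, depending only on $(B,\rho)$, such that $-R(Q')\le(1-\delta)\,\mathrm{KL}(Q'\|Q)$ whenever $\log(dQ'/dQ)$ is bounded.*

*Proof.* (i) By (6) and (7), $\|x(Q')-x(Q'')\|\le C\|Q'-Q''\|_*$. Now use (6) and the Lipschitz continuity of $\Phi$ and $\log r_x$ in $x$.

(ii) Let $v=x(Q')-x$ and $\eta=\|Q'-Q\|_*$, so that $\|v\|\le C\|s\|\le C\eta$. By (5), $Q[1/r]=1$ and $Q[\xi/r]=\Sigma g$, and hence $Q[D\xi]=-J$. Taylor's theorem and (6) give, for $t\in[0,1]$,
$$Q'\xi_{x+tv}=s-tJv+O(\eta\|s\|).$$
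The left side vanishes at $t=1$. Consequently,
$$v=J^{-1}s+O(\eta\|s\|),\qquad Q'\xi_{x+tv}=(1-t)s+O(\eta\|s\|).$$
By (5), the gradient of $z\mapsto\Phi(z)-Q'\log r_z$ is
$$g_z+H_zQ'\xi_z-g_zQ'[1/r_z]=M_zQ'\xi_z .$$
Therefore
$$R(Q')=\int_0^1\langle M_{x+tv}Q'\xi_{x+tv},v\rangle\,dt=\tfrac12\langle s,MJ^{-1}s\rangle+O(\eta\|s\|^2).$$

(iii) Put $x'=x(Q')$ and $P'=Q'/r_{x'}$. Apply Lemma 2(ii) with the two measures exchanged, and then Pinsker's inequality:
$$\mathrm{KL}(Q'\|Q)+R(Q')=F(P')-F(P)+Q'\log\frac{dP'}{dP}\ge(1-\rho)\,\mathrm{KL}(P'\|P)\ge c\|x'-x\|^2 .$$
On the other hand, $\|s\|=\|Q'(\xi_x-\xi_{x'})\|\le C\|x'-x\|$. Part (ii) thus gives $|R(Q')|\le C\|x'-x\|^2$. Hence $\mathrm{KL}(Q'\|Q)+R(Q')\ge c|R(Q')|$, which implies the claim. ∎

**Lemma 7.** *There is $p>1$, depending only on $(B,\rho)$, such that $\mathbb E_Q[e^{-pmR(\hat Q)}]\le C$ for every $m$.*

*Proof.* Take $p=(1-\delta/2)^{-1}$. Let $\nu$ be the law on $\mathcal Y^m$ whose density against $Q^{\otimes m}$ is proportional to $e^{-pmR(\hat Q)}$. Define $\bar Q$ under $\nu$ as in Lemma 3, and put $\mathcal K=\mathrm{KL}(\bar Q\|Q)$. Since $R$ is bounded, so is $\log(d\bar Q/dQ)$. The chain rule and convexity of relative entropy give
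$$\log\mathbb E_Q[e^{-pmR(\hat Q)}]=-pm\,\nu[R(\hat Q)]-\mathrm{KL}(\nu\|Q^{\otimes m})\le m\,\nu[-pR(\hat Q)-\mathcal K]. \tag{10}$$

Let $\bar s=\bar Q\xi$ and $d=(\hat Q-\bar Q)\xi$. By (6), $\|\bar s\|^2\le C\mathcal K$. Fix $\epsilon\in(0,1)$, and let $E$ be the event $\{\|\hat Q-\bar Q\|_*>\epsilon^3\}$. We bound $\Delta=|R(\hat Q)-R(\bar Q)|$ in three cases, with constants independent of $\epsilon$.

- On $E$, we have $\Delta\le C$.
- Off $E$, if $\mathcal K\ge\epsilon^2$, Lemma 6(i) gives $\Delta\le C\epsilon^3\le C\epsilon\mathcal K$.
- Off $E$, if $\mathcal K<\epsilon^2$, both measures are within $3\epsilon$ of $Q$ in $\|\cdot\|_*$. Lemma 6(ii) gives
$$\Delta\le C(\|\bar s\|\|d\|+\|d\|^2+\epsilon\|\bar s\|^2)\le C\epsilon\mathcal K+C\epsilon^{-1}\|d\|^2 .$$

Choose $\epsilon$ so that $C\epsilon\le\delta/2$. Applying Lemma 6(iii) to $\bar Q$, we obtain
$$-pR(\hat Q)-\mathcal K\le C\|d\|^2+C1_E .$$
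Lemma 3 gives $\nu(E)\le C/m$. Since $d$ is an average of bounded martingale differences, $\nu\|d\|^2\le C/m$. The right side of (10) is therefore at most $C$. ∎

## B Proofs of Main Results

### B.1 Theorem 1

*Part (i).* By (2) and Assumption 2, $\kappa(\Phi_n)\to\kappa_0$ in probability. So there are fixed $B'$ and $\rho<1$ for which $(\omega n/m)\Phi_n$ satisfies the hypotheses of Theorem 2 with probability tending to one. That theorem is proved in B.2. On this event,
$$e^{\omega\mathsf L_n(\theta)}\,\mathbb E_{P_\theta}[W^\star]\in[1-\varepsilon_m,1+\varepsilon_m]$$
for all models and all $\theta$. For large $n$, the error is then at most $\varepsilon_m/(1-\varepsilon_m)$ under every prior.

*Part (ii).* Write $F_n=\Phi_n\circ\mu$ for $n\ge0$, and choose $\alpha$ with $\limsup m/n<\alpha<\omega\kappa_0$. By the definition of $\kappa_0$, there are $P$ and a bounded $f$ such that
$$\gamma(t)=\alpha\log Pe^{tf}-\omega F_0(P^{tf})\quad\text{satisfies}\quad\gamma''(0)<0. \tag{11}$$
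By Assumption 2, there are $a_0,t_0>0$ such that, with probability tending to one, the function $m\log Pe^{tf}-\omega nF_n(P^{tf})$ has second derivative at most $-a_0n$ on $[-t_0,t_0]$. We work on this event.

Fix an estimator and distinct $\theta_1,\theta_2\in\Theta$. Put
$$e_j(t)=\log\mathbb E_{P^{tf}}[W_{\theta_j}]+\omega nF_n(P^{tf}).$$
If some $e_j(t)$ is infinite, the error equals one for $P_{\theta_j}=P^{tf}$ and $\Pi=\delta_{\theta_j}$. Otherwise, convexity of (1) gives
$$e_1(t_0)+e_1(-t_0)-2e_1(0)\ge a_0t_0^2n .$$
For some $t\in\{0,\pm t_0\}$, the difference $d=e_1(t)-e_2(0)$ therefore satisfies $|d|\ge a_0t_0^2n/4$.

Take a model with $P_{\theta_1}=P^{tf}$ and $P_{\theta_2}=P$. Choose a prior on $\{\theta_1,\theta_2\}$ under which the Gibbs measure has log odds $-d/2$ for $\theta_1$. The implicit target then has log odds $d/2$. The error is $\tanh(|d|/4)\ge1-2e^{-|d|/2}$. ∎

### B.2 Theorem 2

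Lemmas 4 and 5, together with (8), show that $W^\star$ is well defined. Fix $P$ and use the notation of A.4. Since $dP/dQ=1/r$,
$$e^{m\Phi(x)}\,\mathbb E_P[W^\star]=\mathbb E_Q[X_m],\qquad X_m=e^{-mR(\hat Q)}\{\det J(\hat Q)\}^{-1/2}. \tag{12}$$
It suffices to prove that $\mathbb E_Q[X_m]\to1$ along every sequence of admissible $(\mathcal Y,\psi,\Phi,P)$ with $m\to\infty$.

*The exponent.* Put $S=\sqrt m\,\hat Q\xi$. Under $Q$, we have $\mathbb E_Q\|S\|^2\le C$, and $\|\hat Q-Q\|_*\to0$ in probability by Lemma 3. Lemma 6(ii) gives
$$mR(\hat Q)-\tfrac12\langle S,AS\rangle\to0\quad\text{in probability}.$$

*The determinant.* By (7), $I-J(\hat Q)$ differs from $\hat Q[\xi\otimes\xi]M$ by $O(\|S\|/\sqrt m)$ in trace norm. The latter operator is an average of independent operators with mean $\Sigma M$ and bounded trace norm. Hence both the trace and the Hilbert–Schmidt norm of $J(\hat Q)-J$ tend to zero in probability.

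For trace class $V$, the regularised determinant $\det(I+V)e^{-\operatorname{tr}V}$ is Lipschitz in Hilbert–Schmidt norm on each Hilbert–Schmidt ball, with a constant depending only on the radius (Simon, 2005, Theorem 9.2). Thus $\det J(\hat Q)-\det J\to0$ in probability.

*Gaussian comparison.* Let $Z$ be centred Gaussian with covariance $\Sigma$, and let $\chi:\mathbb R\to\mathbb R$ be smooth with compact support. The third derivative of $z\mapsto\chi(\langle z,Az\rangle)$ is bounded by $C_\chi(1+\|z\|^3)$. Following Lindeberg, replace the summands of $S$ one at a time by Gaussian vectors with the same covariance. All intermediate sums have fourth moments at most $C$. The first two Taylor terms cancel in expectation, so each replacement costs at most $C_\chi m^{-3/2}$. Therefore
$$\big|\mathbb E\chi(\langle S,AS\rangle)-\mathbb E\chi(\langle Z,AZ\rangle)\big|\le C_\chi m^{-1/2}.$$

*Conclusion.* Put $Y_m=e^{-\langle Z,AZ\rangle/2}(\det J)^{-1/2}$. By (9),
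$$\mathbb E[Y_m^q]=(\det K)^{-q/2}\,\det\{qK^{-1}-(q-1)I\}^{-1/2}$$
whenever the operator in braces is positive definite. At $q=1$, this equals one. By Lemma 5, it is bounded for some fixed $q>1$, so $(Y_m)$ is uniformly integrable. Lemmas 5 and 7 show that $(X_m)$ is uniformly integrable too.

Every subsequence has a further subsequence along which $\det J$ converges and the tight sequence $\langle Z,AZ\rangle$ converges in law. Along it, the three preceding steps show that $X_m$ and $Y_m$ have the same limit law. Uniform integrability now gives $\mathbb E_Q[X_m]\to1$. ∎

### B.3 Theorem 3

*The models.* Choose $P$ and $f$ as in (11). That strict inequality survives mixing $P$ with a small multiple of another distribution, so we may assume that $P$ has three atoms.

Let $\varphi(t)=F_0(P^{tf})$. Near zero, $\gamma''<0$ and hence $\varphi''>0$. We can thus choose $t_1<t_2$ with
$$\gamma'(t_2)<\gamma'(t_1),\qquad\varphi'(t_1)\ne0,\qquad\varphi'(t_2)\ne0. \tag{13}$$
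The bounded functions modulo $P$-almost sure constants form a space of dimension at least two. For each $i$, there is therefore a bounded $v_i$ with $\operatorname{Var}_Pv_i>0$ and $\partial_\theta F_0(P^{t_if+\theta v_i})|_{\theta=0}=0$. For $i,k\in\{1,2\}$, define
$$h_{ik}(\theta)=t_if+\theta v_i+kb_i\theta^2f,\qquad P^{ik}_\theta=P^{h_{ik}(\theta)}.$$
The limiting loss $\ell(\theta)=F_0(P^{ik}_\theta)$ satisfies $\ell'(0)=0$ and
$$\ell''(0)=\partial^2_\theta F_0(P^{t_if+\theta v_i})|_{\theta=0}+2kb_i\varphi'(t_i).$$
Choose $b_i\ne0$ to make this positive for both values of $k$. The Fisher information at zero is also positive. After replacing $(v_i,b_i)$ by $(\epsilon v_i,\epsilon^2b_i)$ for a small $\epsilon$, both $\ell''$ and the Fisher information are positive throughout $[-1,1]$.

*Part (i).* Let $\ell_n(\theta)=F_n(P^{ik}_\theta)$. Consider data for which the supremum in Assumption 2 is at most $C_0/\sqrt n$. In the rest of this proof, constants may depend on $C_0$ and the models. For large $n$, we have $|\ell_n'(0)|\le C/\sqrt n$ and $c\le\ell_n''\le C$. Hence, for $|z|\le\sqrt n$,
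$$-C|z|+cz^2/2\le n\{\ell_n(z/\sqrt n)-\ell_n(0)\}\le C|z|+Cz^2/2. \tag{14}$$
For fixed $z$, the middle term equals $\sqrt n\,\ell_n'(0)z+\ell''(0)z^2/2+o(1)$. By dominated convergence, the Gibbs measure approaches
$$\mathcal N\big(-\ell_n'(0)/\ell''(0),\ \{\omega n\ell''(0)\}^{-1}\big)$$
in total variation. Since $C_0$ is arbitrary, this proves (i). The bounds (14) also show that the Gibbs density of $z=\sqrt n\,\theta$ is bounded below on $[0,1]$.

*Part (ii).* Suppose that no such $\delta$ exists. Then, along a subsequence, some estimators have expected error tending to zero on all four models. Unused draws can be added, so we take $m=\lfloor\alpha n\rfloor$. By Markov's inequality and Assumption 2, we can select deterministic data sets along this subsequence for which all four errors tend to zero and the preceding bounds hold with a fixed $C_0$.

Let $\Psi_\theta$ be the function (1) for the weight $W_\theta$, and put
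$$\Gamma_n(h)=m\log Pe^h-\omega nF_n(P^h).$$
In model $(i,k)$, the log density of the implicit target against the Gibbs measure is
$$\Psi_\theta\{h_{ik}(\theta)\}-\Gamma_n\{h_{ik}(\theta)\}-C_{ikn} \tag{15}$$
for a constant $C_{ikn}$.

Set $\theta=z/\sqrt n$. The errors vanish and the Gibbs densities of $z$ are bounded below on $[0,1]$, so (15) tends to zero in Lebesgue measure there. Pass to a further subsequence along which it tends to zero for all four models and almost every $z\in(0,1]$. Call these values of $z$ *good*.

For good $z$ and large $n$, $\Psi_\theta$ is finite at one bounded function. It is then finite, convex and smooth on the span of $f,v_1,v_2$, and its directional derivatives obey
$$|\partial_v\Psi_\theta|\le m\|v\|_\infty. \tag{16}$$

Since $h_{i2}(\theta)-h_{i1}(\theta)=b_iz^2f/n$, the mean value theorem gives
$$\Gamma_n\{h_{i2}(\theta)\}-\Gamma_n\{h_{i1}(\theta)\}\to b_iz^2\gamma'(t_i).$$
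Subtract the two versions of (15) and write $d_{in}=C_{i2n}-C_{i1n}$. For every good $z$,
$$\Psi_\theta\{h_{i2}(\theta)\}-\Psi_\theta\{h_{i1}(\theta)\}=b_iz^2\gamma'(t_i)+d_{in}+o(1). \tag{17}$$
By (16), the left side is at most $Cz^2$ in absolute value. Thus $\limsup_n|d_{in}|\le Cz^2$. Good values of $z$ can be arbitrarily small, so $d_{in}\to0$.

Now fix one good $z$. By (17) and the mean value theorem, there are $\tilde h_i$ between $h_{i1}(\theta)$ and $h_{i2}(\theta)$ such that
$$n^{-1}\partial_f\Psi_\theta(\tilde h_i)\to\gamma'(t_i).$$
Their difference is $v=\tilde h_2-\tilde h_1=(t_2-t_1)f+O(n^{-1/2})$ in supremum norm. Convexity and (16) give
$$0\le n^{-1}\{\partial_v\Psi_\theta(\tilde h_2)-\partial_v\Psi_\theta(\tilde h_1)\}\longrightarrow(t_2-t_1)\{\gamma'(t_2)-\gamma'(t_1)\}.$$
The limit is negative by (13), a contradiction. ∎

### B.4 Proposition 1

Let $x=\mu(P)$ and $\phi=\langle\nabla\Phi(x),\psi-x\rangle$. Put $P'=(1-t\phi)P$ with $t=\tau\omega n/m$. Choose $\tau\in(0,1/2]$, depending only on $(\alpha,B,\omega)$, so that $2B^2t\le1$ and $B^3t\le1$. Then $P'$ is a distribution and $\|\mu(P')-x\|\le tB\sigma_P$. Taylor's theorem gives $\Phi\{\mu(P')\}\le\Phi(x)-t\sigma_P^2/2$.

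By the Cauchy–Schwarz inequality, $(\mathbb E_{P'}[W])^2\le\mathbb E_P[W^2](1+t^2\sigma_P^2)^m$. Therefore
$$\frac{\mathbb E_P[W^2]}{(\mathbb E_P[W])^2}\ge\frac1{16}\exp\{(\omega nt-mt^2)\sigma_P^2\}=\frac1{16}\exp\Big\{\tau(1-\tau)\frac{\omega^2n^2\sigma_P^2}m\Big\}.\qquad∎$$

## C Applications

### C.1 Lemma 1

Put $x_0=\mu(P_0)$ and $\Phi_0(x)=\|x-x_0\|^2$. Regularity is immediate. The Hessians of $\Phi_n$ and $\Phi_0$ agree, and their gradients differ in norm by $2\|\mu(P_n)-x_0\|=O_p(n^{-1/2})$. It remains to bound $\kappa_0$.

Let $Pf=0$ and $Pf^2=1$. With $x=\mu(P)$ and $x'=P[f^2\psi]\in\mathcal M$, expression (2) is twice
$$\|P[f\psi]\|^2+\langle x-x_0,x'-x\rangle. \tag{18}$$
The first term is at most $\sup_{\|v\|=1}\operatorname{Var}_P\langle v,\psi\rangle\le D^2/4$. The second is at most $\|x'-x_0\|^2/4\le D^2/4$. Hence $\kappa_0\le D^2$.

If $P$ is uniform on $\{u,u'\}$ and $f=\pm1$, then (18) equals $\|\psi(u)-\psi(u')\|^2/4$. Hence $\kappa_0\ge D^2/2>0$.

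In the scalar case, apply the Cauchy–Schwarz inequality to $P[f\psi]$ and to $P[f(1-\psi)]=-P[f\psi]$. This bounds (18) by
$$\min\{xx',(1-x)(1-x')\}+(x-s)(x'-x).$$
The bound is piecewise linear in $x'\in[0,1]$, so its maximum is attained at $0$, $1$ or $1-x$. At $0$ and $1$, it is at most $1/4\le(1-s+s^2)/3$. At $1-x$, it equals
$$2(1+s)x-3x^2-s\le(1-s+s^2)/3 .$$
This last value is attained in (18) when $\psi(U)$ is Bernoulli with mean $x=(1+s)/3$ and $f$ is the standardisation of $\psi$. ∎
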